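# Smoothed Estimating Equations for IV Quantile Regression: Uniform Size Control and Optimal Second-Order Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Sun (2017) found that smoothing the estimating equations of instrumental variables quantile regression raises the size-adjusted power of a chi-square test. Their size adjustment is infeasible, and their type I error expansion is not uniform over error distributions. We construct a feasible conditional test whose type I error is $\alpha+O(n^{-1/2}\log n)$, uniformly over all bandwidths and all error distributions satisfying the quantile restriction. To second order, it has the same average power as the infeasible test. We then bound the power of all tests. For densities of Hölder smoothness $s>1$, the best gain in average power is of order $n^{-1/(2s+1)}$. The best gain in worst-case power is of order $n^{-1/(2s)}$, and we find its exact constant, together with smoothing functions and bandwidths that attain it.

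## 1. Introduction

In instrumental variables quantile regression (IV-QR), a hypothesis about the coefficients can be tested from the signs of the residuals alone. The resulting test needs neither identification nor an error density. Kaplan and Sun (2017, henceforth KS) replace the signs by smoothed estimating equations (SEE). For a kernel of order $r$, they show that a bandwidth $h\asymp n^{-1/(2r-1)}$ minimizes the mean squared error (MSE) of the SEE. At that bandwidth, their chi-square test has type I error $\alpha+O(h)$ and gains a term of order $h$ in size-adjusted average power (their Theorems 3 and 5 and Corollary 6). It remains to ask whether a valid test can realize this gain, and whether some other test gains more.

This paper answers both questions. First, we give a feasible SEE-based test whose size error is $O(n^{-1/2}\log n)$ without any smoothness or identification condition. Second, its gain in average power equals that of the infeasibly adjusted KS test and is proportional to the MSE reduction of the SEE. This calculation also corrects the coefficient in their Corollary 6 and proves that it is positive. Third, no valid test has a gain in average power of larger order over a Hölder class. Fourth, we determine the maximin power of all valid tests to second order, including the constant. For this criterion, that settles the choice of smoothing function, which KS leave open. In both optimality results, the competing tests need to be valid only for smooth densities.

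Later work on smoothed quantile methods has mainly concerned estimation and Wald or bootstrap inference; see de Castro, Galvao, Kaplan, and Liu (2019), Fernandes, Guerre, and Horta (2021), and He, Pan, Tan, and Zhou (2023). Closer to our problem, Chernozhukov, Hansen, and Jansson (2009) obtain exact tests from the unsmoothed equations. Maesono, Moriyama, and Lu (2016) derive Edgeworth expansions for a smoothed sign test. Kaplan and Liu (2024) shorten confidence intervals in a normal model, assuming that the smoothed estimator has the smaller MSE. Second-order minimax theory for estimation was developed by Golubev and Levit (1996) and Dalalyan, Golubev, and Tsybakov (2006), among others. We know of no earlier second-order power bound for all tests in the present problem.

Several ingredients are borrowed. Conditioning on an orthogonalized statistic follows Moreira (2003) and Kleibergen (2005). Moving an acceptance region while keeping its level goes back to Pratt (1963); see also Kabaila and Giri (2009) and Yu and Hoff (2018). The duality between optimal weights and least favorable functions is in the spirit of Donoho (1994) and Armstrong and Kolesár (2018).

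Section 2 defines the test. Sections 3 and 4 treat its type I and type II errors, Section 5 establishes optimality, and Section 6 concludes. Proofs are in the appendix.

## 2. A Conditional Test

### 2.1 Setup

The model is $Y_j=X_j'\beta+U_j^\circ$ with $P(U_j^\circ<0\mid Z_j)=q$ and $X_j,Z_j\in\mathbb R^d$. We test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$. Write
$$U_j=Y_j-X_j'\beta_0,\qquad S_j=1\{U_j<0\},\qquad \sigma^2=q(1-q).$$
Let $\hat V=\sigma^2n^{-1}\sum_jZ_jZ_j'$ and $\hat z_j=\hat V^{-1/2}Z_j$, using symmetric square roots. If $\hat V$ is singular, we do not reject.

For a smoothing function $G$ and bandwidth $h$, put $w(v)=G(-v)-1\{v<0\}$ and $w_j=w(U_j/h)$. Define
$$T_n=\frac1{\sqrt n}\sum_j\hat z_j(S_j-q),\qquad D_n=\frac1{\sqrt n}\sum_j\hat z_jw_j,\qquad \hat H=\frac1n\sum_j\hat z_j\hat z_j'w_j(S_j-q).$$
Here $T_n$ is the standardized unsmoothed moment and $T_n+D_n$ is the standardized SEE. We remove from $D_n$ its estimated regression on $T_n$:
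$$R_n=D_n-\hat HT_n .$$

For a vector $\rho$, let $\bar\rho=\rho/\max(1,|\rho|)$. Set
$$N(t,\rho)=\big|(I_d+\rho\rho')^{-1/2}(t+\rho)\big|,$$
and let $x_\alpha(\rho)$ be the $1-\alpha$ quantile of $N(\xi,\rho)$ for $\xi\sim\mathcal N(0,I_d)$. This quantile depends on $\rho$ only through $|\rho|$, so it can be tabulated. The proposed test is
$$\varphi_n=1\{N(T_n,\bar R_n)>x_\alpha(\bar R_n)\}.$$

Under $H_0$, $R_n$ is nearly independent of $T_n$, whatever the smoothing bias. Under a smooth alternative, its mean carries information about the direction of the departure.

### 2.2 Comparison with other tests

Let $c_\alpha$ be the $1-\alpha$ quantile of $\chi^2_d$. If $w=0$, our test is the unsmoothed test $1\{|T_n|^2>c_\alpha\}$. The KS test is $1\{|T_n+D_n|^2>c_\alpha\}$.

The KS test is not uniformly valid. Take $X=Z=1$ and a null density that equals one constant just left of zero and another just right of zero. For their $G$, the mean of $D_n$ has exact order $\sqrt nh$, which diverges at their optimal bandwidth, while the variance of $T_n+D_n$ stays bounded. The type I error therefore tends to one. Smoothing the jump over an interval of length $n^{-2}$ gives the same conclusion along a sequence of smooth densities.

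## 3. Type I Error

**Theorem 1.** *Condition on $Z_1,\dots,Z_n$ with $\hat V$ nonsingular, and let $\epsilon_n=\max_j|\hat z_j|/\sqrt n$. Suppose that the $U_j$ are conditionally independent and that each is negative with conditional probability $q$. Then, for every $h>0$ and every measurable $G$ with $|G|\le\bar G$,*
$$\big|\mathbb E(\varphi_n\mid Z_1,\dots,Z_n)-\alpha\big|\le C\epsilon_n\log(2+1/\epsilon_n).$$
*The constant depends only on $(d,q,\alpha,\bar G)$, and one constant serves all levels in $[\alpha/2,\alpha]$.*

For bounded iid instruments with nonsingular second moments, the error is $O(n^{-1/2}\log n)$. The residuals need not have a density, and nothing is assumed about $X$. The choice of $G$ and $h$ may depend on the instruments or on an independent pilot sample.

Let $\varphi_n^\dagger$ be the test run at nominal level $\alpha-C\epsilon_n\log(2+1/\epsilon_n)$, with no rejection if this number is below $\alpha/2$. Then $\varphi_n^\dagger$ has level $\alpha$ for every $n$. We have not computed a practical value of $C$. The role of $\varphi_n^\dagger$ is to make the comparison with all level-$\alpha$ tests in Section 5 a fair one.

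## 4. Type II Error and Local Asymptotic Power

The law of the data may now depend on $n$. The positive constants $K,u_0,L,\omega,\tau$ do not.

**Assumption 1.** The observations are iid. The law of $Z$ is fixed and has bounded support, and $V=\sigma^2\mathbb E(ZZ')$ is nonsingular.

**Assumption 2.** $G$ is bounded and measurable, $G(v)=0$ for $v<-1$, $G(v)=1$ for $v>1$, and $\int_{-1}^1G=1$.

**Assumption 3.** Almost surely, $|P(U<0\mid Z)-q|\le Kn^{-1/2}$. On $[-u_0,u_0]$, $U$ has a conditional density $f(u\mid Z)$ that is bounded by $K$ and $K$-Lipschitz.

Assumption 2 covers the integrated kernels used by KS. Assumption 3 describes local alternatives and allows weak identification. Write $z=V^{-1/2}Z$ and
$$\theta=\sqrt n\,\mathbb E[z(S-q)],\qquad b=\sqrt n\,\mathbb E[z\,w(U/h)],\qquad\Omega=\mathbb E[f(0\mid Z)zz'],\qquad\gamma_G=1-\int_{-1}^1G^2 .$$
Let $\Pi(\lambda)=P(\chi^2_d(\lambda)>c_\alpha)$, and let $g_k(\lambda)$ be the density of $\chi^2_k(\lambda)$ at $c_\alpha$. Recall that $\Pi'=g_{d+2}>0$.

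**Theorem 2.** *Under Assumptions 1–3, uniformly over $h\le\min(u_0,1)$ and over laws with $|b|\le1$,*
$$\mathbb E\varphi_n=\Pi(|\theta|^2)+\Pi'(|\theta|^2)\left[2\theta'b-(\theta'b)^2+h\gamma_G\,\theta'\Omega\theta\right]+O\big(h^{3/2}+|b|^3+n^{-1/2}\log n\big).$$
*The same expansion holds for $\varphi_n^\dagger$.*

In particular, the unsmoothed test has power $\Pi(|\theta|^2)+O(n^{-1/2}\log n)$.

We next specialize to the alternatives of KS. For $s>1$ and $\ell=\lceil s\rceil-1$, the Hölder seminorm on an interval is
$$[e]_s=\sup_{u\ne v}\frac{|e^{(\ell)}(u)-e^{(\ell)}(v)|}{|u-v|^{s-\ell}}.$$

**Assumption 4.**

1. $|X|\le K$ and $P(U^\circ<0\mid Z)=q$.
2. On $[-2u_0,2u_0]$, $U^\circ$ has a conditional density $p(u\mid Z,X)$ that is bounded by $K$, is $K$-Lipschitz, and satisfies $[p(\cdot\mid Z,X)]_s\le L$.
3. $\Sigma=\mathbb E[p(0\mid Z,X)zX']$ satisfies $\|\Sigma^{-1}\|\le K$, and $\Omega_0=\mathbb E[p(0\mid Z,X)zz']\succeq\omega I_d$.

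Unlike KS, we bound $X$ and the density by constants, because our statements are uniform. Let $\mathcal P_s$ be the class of laws of $(X,Z,U^\circ)$ satisfying Assumption 4. Given such a law, take $\beta=\beta_0-\delta/\sqrt n$, and put
$$\tilde\delta=\Sigma\delta,\qquad b_0=\sqrt n\,\mathbb E[z\,w(U^\circ/h)].$$
Let $\bar\Pi_n(\varphi,P)$ be the power of a test $\varphi$ averaged uniformly over $|\tilde\delta|=\tau$. As in KS, the MSE of the SEE is
$$\mathrm{MSE}=\mathbb E\Big|n^{-1/2}\sum_jz_j[G(-U_j^\circ/h)-q]\Big|^2.$$

**Corollary 3.** *Let Assumptions 1, 2, and 4 hold, with $h\to0$, $n^{-1/2}\log n=o(h)$, and $|b_0|^2=O(h)$. Uniformly over such laws,*
$$\bar\Pi_n(\varphi_n,P)=\Pi(\tau^2)+\frac{\tau^2}{d}\Pi'(\tau^2)\,(d-\mathrm{MSE})+o(h),\tag{1}$$
*where $d-\mathrm{MSE}=h\gamma_G\operatorname{tr}\Omega_0-|b_0|^2+o(h)$. Expansion (1) also holds for $\varphi_n^\dagger$, and for the KS test with any nonrandom critical value that gives it type I error $\alpha+o(h)$ under $P$.*

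Thus the feasible test recovers the whole size-adjusted gain, and the MSE-optimal bandwidth also maximizes average power.

At that bandwidth, $d-\mathrm{MSE}\sim(1-\frac1{2r})h\gamma_G\operatorname{tr}\Omega_0$. The coefficient $Q_d$ in Corollary 6 of KS should therefore read
$$Q_d=\Big(1-\frac1{2r}\Big)\frac{\tau^2}{d}\,g_{d+2}(\tau^2).$$
Their formula differs because their proof expands only to first order in the noncentrality parameter. Its increment contains $2\tilde\delta'b_0$, whose square is of order $h$. Their conclusion that $Q_d>0$, which they read from a plot, holds for the corrected coefficient at every $d$, $\alpha$, and $\tau>0$.

## 5. Optimal Power and the Associated Smoothing

Fix $s>1$ and maintain Assumption 1. Assume that $4\omega u_0\le1$ and that $K$ is sufficiently large given $q,\omega,\tau$, and the law of $Z$. These conditions leave room for the least favorable laws. Let $\Phi_n$ consist of all tests, possibly randomized, that have level $\alpha$ when $\beta=\beta_0$ and $P\in\mathcal P_s$.

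### 5.1 Worst-case power

At the MSE-optimal bandwidth, the term $2\theta'b$ in Theorem 2 has order $h^{1/2}$. It averages out over directions, but in half of them it outweighs the gain. We now ask what gain can be guaranteed in every direction.

Let $\mathcal A_n$ contain the laws that satisfy the IV-QR model for some $\beta$, Assumption 3, and
$$|\theta|\ge\tau,\qquad\Omega\succeq\omega I_d,\qquad\big[\mathbb E\{zf(\cdot\mid Z)\}\big]_s\le L\ \text{ on }[-u_0,u_0].$$
The answer depends on how well a Hölder function can approximate a step. For $M\ge1$, define
$$k_s(M)=\min_{[e]_s\le1\text{ on }[-M,M]}\ \int_{-M}^M\big(e(v)-1\{v<0\}\big)^2dv,\qquad k_s=\lim_{M\to\infty}k_s(M).$$
Lemma 8 shows that a unique minimizer $e_M$ exists and that $0<k_s<\infty$. Set $G_M(v)=e_M(-Mv)$ on $[-1,1]$, extended as in Assumption 2, and
$$h_n=\Big(\frac{\omega\tau}{L\sqrt n}\Big)^{1/s}.$$

**Theorem 4.** *As $n\to\infty$,*
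$$\sup_{\varphi\in\Phi_n}\ \inf_{P\in\mathcal A_n}\mathbb E_P\varphi=\Pi(\tau^2)+\tau^2\Pi'(\tau^2)\,\omega\,k_s\,h_n+o(h_n).$$
*For each fixed $M$, the test $\varphi_n^\dagger$ with smoothing function $G_M$ and bandwidth $Mh_n$ has worst-case power at least the right side with $k_s(M)$ in place of $k_s$.*

Letting $M$ grow slowly enough attains the bound. Since $\varphi_n^\dagger$ is valid for every error distribution, this robustness costs nothing at second order.

### 5.2 Average power

**Theorem 5.** *There are constants $0<C_1<C_2$ such that, for all large $n$,*
$$C_1n^{-1/(2s+1)}\le\sup_{\varphi\in\Phi_n}\ \inf_{P\in\mathcal P_s}\bar\Pi_n(\varphi,P)-\Pi(\tau^2)\le C_2n^{-1/(2s+1)}.$$
*The lower bound is attained by $\varphi_n^\dagger$ with smoothing function $G_1$ and bandwidth a small multiple of $n^{-1/(2s+1)}$.*

For $r>2$, the KS rate $n^{-1/(2r-1)}$ is therefore the best possible when $s=r-1$. With $r$ bounded derivatives of the density, the optimal gain has the larger order $n^{-1/(2r+1)}$.

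## 6. Conclusion

The power gain from smoothing the IV-QR estimating equations is available without giving up the validity of sign-based inference. One conditional construction attains the optimal order of gain in average power and the exact optimal gain in worst-case power, with a different bandwidth for each criterion. We have not determined the constant in Theorem 5, treated adaptation to unknown $(s,L)$, or studied finite-sample performance.

## Appendix of Proofs

Throughout, $C$ denotes a constant that may change from line to line. We use the following coupling of Zaitsev (1987), as stated by Berthet and Mason (2006, equation (1.1)).

*Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in $\mathbb R^m$ with $|\xi_j|\le B$. For each $\eta>0$, an enlarged probability space carries a centered normal vector $W$, with the same covariance as $\sum_j\xi_j$, such that*
$$P\Big(\Big|\sum_j\xi_j-W\Big|>\eta\Big)\le c_1m^2\exp\Big(-\frac{c_2\eta}{m^2B}\Big),\tag{A.1}$$
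*where $c_1,c_2>0$ are universal.* The covariance may be singular.

### Two Gaussian lemmas

Define $\Psi(\theta,\rho)=P\{N(\theta+\xi,\bar\rho)>x_\alpha(\bar\rho)\}$. By construction, $\Psi(0,\rho)=\alpha$.

**Lemma 6.** *Let $T^*\sim\mathcal N(\theta,I_d)$ be independent of $R^*$, and suppose $P(|T_n-T^*|+|R_n-R^*|>\eta)\le\eta$. Then $|\mathbb E\varphi_n-\mathbb E\Psi(\theta,R^*)|\le C\eta$. The constant depends only on $d$ and a compact subset of $(0,1)$ containing $\alpha$.*

*Proof.* On the unit ball, $\rho\mapsto(I_d+\rho\rho')^{-1/2}$ is Lipschitz, with eigenvalues in $[2^{-1/2},1]$. Hence, for $|\rho_1|,|\rho_2|\le1$,
$$|N(t_1,\rho_1)-N(t_2,\rho_2)|\le|t_1-t_2|+C|\rho_1-\rho_2|\,[1+N(t_2,\rho_2)].$$
The quantile $x_\alpha$ is bounded on the unit ball because $N(\xi,\rho)\le|\xi|+1$. Taking $t_1=t_2=\xi$ shows that it is Lipschitz there. The map $\rho\mapsto\bar\rho$ is also Lipschitz.

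We may assume that $\eta$ is small. Outside the exceptional event, the decisions at $(T_n,R_n)$ and $(T^*,R^*)$ can then differ only if
$$|N(T^*,\bar R^*)-x_\alpha(\bar R^*)|\le C\eta.$$
Given $R^*$, this places a normal vector with bounded density in a shell of volume $O(\eta)$. ∎

**Lemma 7.** *Uniformly over bounded $\theta$ and all $\rho\in\mathbb R^d$,*
$$\Psi(\theta,\rho)=\Pi(|\theta|^2)+\Pi'(|\theta|^2)\left[2\theta'\rho-(\theta'\rho)^2\right]+O(|\rho|^3).$$

*Proof.* Let $W\sim\mathcal N(\theta+a,I_d+E)$. The probability $P(|W|^2>c_\alpha+\Delta)$ is smooth in $(a,E,\Delta)$ near zero. Its derivative in $E$ is half its Hessian in $a$, and $\Pi''=(g_{d+4}-g_{d+2})/2$. With all functions evaluated at $|\theta|^2$, Taylor's theorem gives
$$\begin{aligned}P(|W|^2>c_\alpha+\Delta)={}&\Pi+2g_{d+2}\theta'a+g_{d+2}\operatorname{tr}(aa'+E)\\&+(g_{d+4}-g_{d+2})\,\theta'(aa'+E)\theta-g_d\Delta\\&+O\big(|a|^3+\|E\|^{3/2}+|\Delta|^{3/2}\big).\end{aligned}\tag{A.2}$$

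It suffices to treat small $\rho$. For $W=(I_d+\rho\rho')^{-1/2}(\theta+\xi+\rho)$,
$$a=\rho-\tfrac12\rho\rho'\theta+O(|\rho|^3),\qquad E=-\rho\rho'+O(|\rho|^4),$$
so $aa'+E=O(|\rho|^3)$. Take $\Delta=x_\alpha(\rho)^2-c_\alpha$, which is $O(|\rho|)$ by the preceding proof. At $\theta=0$, the left side of (A.2) equals $\alpha$, which forces $\Delta=O(|\rho|^3)$. Substituting into (A.2) for general $\theta$ proves the lemma. ∎

### Proof of Theorem 1

All probabilities are conditional on the instruments. We may assume that $\epsilon_n$ is small, and we put $l=\log(1/\epsilon_n)$.

We have $\mathbb ET_n=0$ and $\operatorname{Var}T_n=I_d$. By independence, $H_0=\operatorname{Cov}(D_n,T_n)$ equals $\mathbb E\hat H$. Also,
$$\sum_j\frac{|\hat z_j|^2}{n}=\frac d{\sigma^2},\qquad\sum_j\frac{|\hat z_j|^4}{n^2}\le\frac{d\,\epsilon_n^2}{\sigma^2}.$$
Thus $\|H_0\|\le C$. By Hoeffding's inequality, $|T_n|\le C\sqrt l$ and $\|\hat H-H_0\|\le C\epsilon_n\sqrt l$ with probability $1-O(\epsilon_n)$.

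The centered summands of $(T_n,D_n)$ are bounded by $C\epsilon_n$. By (A.1), there is a normal vector $(T^*,D^*)$ with the same mean and covariance that lies within $C\epsilon_nl$ of $(T_n,D_n)$ with probability $1-O(\epsilon_n)$.

The vector $R^*=D^*-H_0T^*$ is independent of $T^*$, and on these events $|R_n-R^*|\le C\epsilon_nl$. Lemma 6 and $\Psi(0,\cdot)=\alpha$ complete the proof. ∎

### Proof of Theorem 2

Assumption 2 gives $\int w=0$. With $\kappa_1=-\int_{-1}^0w$ and $\kappa_2=\int w^2$, expanding $G^2$ gives $\gamma_G=2\kappa_1-\kappa_2$.

Let $T,D,H$ be $T_n,D_n,\hat H$ with $z_j$ in place of $\hat z_j$. Then $\mathbb ET=\theta$, which is bounded, and $\mathbb ED=b$. Use the identity $(S-q)^2=\sigma^2+(1-2q)(S-q)$, the substitution $u=hv$, and Assumption 3 to obtain
$$\begin{aligned}\operatorname{Var}T&=I_d+O(n^{-1/2}),&\operatorname{Var}D&=h\kappa_2\Omega+O(h^2+n^{-1}),\\\mathbb EH&=-h\kappa_1\Omega+O(h^2),&\operatorname{Cov}(D,T)&=\mathbb EH+O(n^{-1}).\end{aligned}\tag{A.3}$$
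By Hoeffding's inequality, with probability $1-O(1/n)$,
$$\|\hat V-V\|+\|H-\mathbb EH\|\le C\sqrt{(\log n)/n},\qquad|T|+|D|\le C\sqrt{\log n}.$$

By (A.1), couple $(T,D)$ with a normal vector $(T^1,D^1)$ having the same mean and covariance, to within $Cn^{-1/2}\log n$ with probability $1-O(1/n)$. Set
$$T^*=\theta+(\operatorname{Var}T)^{-1/2}(T^1-\theta),\qquad R^*=D^1-\operatorname{Cov}(D,T)(\operatorname{Var}T)^{-1}T^1 .$$
These vectors are independent, and the preceding bounds verify the hypothesis of Lemma 6 with $\eta=Cn^{-1/2}\log n$.

By (A.3), $R^*$ is normal with mean $b+h\kappa_1\Omega\theta$ and covariance $h\kappa_2\Omega$, both up to $O(h^2+n^{-1/2})$. Therefore
$$\mathbb E\left[2\theta'R^*-(\theta'R^*)^2\right]=2\theta'b-(\theta'b)^2+h\gamma_G\theta'\Omega\theta+O(h|b|+h^2+n^{-1/2}),$$
and $\mathbb E|R^*|^3=O(|b|^3+h^{3/2}+n^{-1/2})$. Since $h|b|\le h^{3/2}+|b|^3$, Lemma 7 gives the expansion.

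The argument is uniform over levels in $[\alpha/2,\alpha]$, and $\Pi$ and $\Pi'$ are Lipschitz in the level. With probability $1-O(1/n)$, the test $\varphi_n^\dagger$ lies between the tests with nominal levels $\alpha-Cn^{-1/2}\log n$ and $\alpha$. Hence it has the same expansion. ∎

### Proof of Corollary 3

Put $t=X'\delta/\sqrt n$. The conditional density of $U$ is $p(u+t\mid Z,X)$. For large $n$, Assumption 3 holds with a larger constant, and
$$\theta=\tilde\delta+O(n^{-1/2}),\qquad\Omega=\Omega_0+O(n^{-1/2}).$$
Let $s_1=\min(s,2)$. The derivative $p'$ is uniformly Hölder of order $s_1-1$; when $s>2$, this follows from (A.4) below. Hence, for $|v|\le1$,
$$p(hv+t)-p(hv)=tp'(0)+O(n^{-1/2}h^{s_1-1}).$$
Since $\int w=0$, it follows that $b=b_0+O(h^{s_1})=b_0+o(h)$.

Now average Theorem 2 over the sphere, where $\tilde\delta$ has mean zero and second moment $\tau^2I_d/d$. The MSE formula is (A.3) at $\delta=0$, where $\operatorname{Var}T=I_d$. This proves (1) for both of our tests.

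For the KS test, the same coupling and shell bound allow us to replace $T_n+D_n$ by a normal vector with mean $\tilde\delta+b_0+o(h)$ and covariance $I_d-h\gamma_G\Omega_0+o(h)$. Put $m=|b_0|^2-h\gamma_G\operatorname{tr}\Omega_0$.

Under the null, (A.2) shows that the critical value must be $c_\alpha+c_\alpha m/d+o(h)$, because $g_{d+2}(0)/g_d(0)=c_\alpha/d$. By (A.2) again, the average power is
$$\Pi+m\Big[g_{d+2}+\frac{\tau^2}d(g_{d+4}-g_{d+2})-\frac{c_\alpha}dg_d\Big]+o(h),$$
with all functions evaluated at $\tau^2$. The Poisson mixture representation of the noncentral density gives $c_\alpha g_d=d\,g_{d+2}+\tau^2g_{d+4}$. The bracket therefore equals $-\tau^2g_{d+2}/d$. ∎

### Two lemmas for optimality

On an interval $I$ of fixed length,
$$\max_{k\le\ell}\sup_I|e^{(k)}|\le C\big(\|e\|_{L^2(I)}+[e]_s\big).\tag{A.4}$$
To see this, subtract a Taylor polynomial of degree $\ell$. The remainder and its derivatives are $O([e]_s)$, and all norms on polynomials of degree at most $\ell$ are equivalent.

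**Lemma 8.** *The minimizer $e_M$ exists and is unique, and $0<k_s(M)\uparrow k_s<\infty$. The functions $e_M$ and $e_M'$ are bounded uniformly in $M\ge1$. Let $w_M=e_M-1\{\cdot<0\}$ on $[-M,M]$ and $B_M=-\int w_Me_M$. Then*
$$\int w_M=0,\qquad\Big|\int w_Me\Big|\le B_M\ \text{ whenever }[e]_s\le1,\qquad M\gamma_{G_M}=k_s(M)+2B_M.$$

*Proof.* The set $\{e:[e]_s\le1\}$ is convex. It is closed in $L^2[-M,M]$ by (A.4) and the Arzelà–Ascoli theorem, and it does not contain the step. The projection $e_M$ therefore exists uniquely, and $k_s(M)>0$.

Restriction to smaller intervals shows that $k_s(M)$ is nondecreasing. To bound it, take a smooth function equal to the step outside a compact set, and dilate it until it is feasible. Applying (A.4) on unit intervals then bounds $e_M$ and $e_M'$.

The projection satisfies $\int w_M(e-e_M)\ge0$ for every feasible $e$. Taking $e=e_M\pm1$ gives $\int w_M=0$. Applying the inequality to $e$ and $-e$ gives the bound by $B_M$. Finally,
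$$B_M=-\int_{-M}^0w_M-k_s(M),\qquad M\gamma_{G_M}=-2\int_{-M}^0w_M-k_s(M),$$
which gives the last identity. ∎

**Lemma 9.** *Let $Q$ be a law for one observation. Let $\zeta$ be a bounded $\mathbb R^d$-valued function with $\mathbb E_Q\zeta=0$ and $\mathbb E_Q\zeta\zeta'\preceq JI_d$, where $1\le J\le2$. Let $Q_\vartheta$ have density $1+n^{-1/2}\vartheta'\zeta$ with respect to $Q$. Let $\vartheta$ be uniform on the sphere of radius $t\in[\tau,2\tau]$, and let $\nu\ge0$ satisfy $\mathbb E_\vartheta\nu(\vartheta)=1$. For large $n$, every test with $\mathbb E_Q\varphi\le\alpha$ satisfies*
$$\mathbb E_\vartheta\big[\nu(\vartheta)\,\mathbb E_{Q_\vartheta}\varphi\big]\le\Pi(Jt^2)+C\min\big(1,\|\nu-1\|_\infty^2\big)+Cn^{-1/2}\log n.$$
*The constant and the threshold for $n$ depend only on $d,\alpha,\tau$, and the bound on $\zeta$.*

*Proof.* Put $\Gamma=\mathbb E_Q\zeta\zeta'$. By (A.1), couple $n^{-1/2}\sum_j\zeta_j$ with $W\sim\mathcal N(0,\Gamma)$. Let $\mathcal L_\vartheta$ be the likelihood ratio of the sample, and let
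$$\mathcal L^*_\vartheta=\exp(\vartheta'W-\vartheta'\Gamma\vartheta/2).$$
A Taylor expansion of the logarithm and Hoeffding's inequality give $|\log\mathcal L_\vartheta-\log\mathcal L_\vartheta^*|\le Cn^{-1/2}\log n$ with probability $1-O(1/n)$. Both ratios have bounded second moments. Applying Cauchy–Schwarz on the exceptional event yields
$$\mathbb E|\mathcal L_\vartheta-\mathcal L^*_\vartheta|\le Cn^{-1/2}\log n.$$

Up to this error, $\varphi$ has the power of the level-$\alpha$ test $\mathbb E(\varphi\mid W)$ in the experiment $\mathcal N(\Gamma\vartheta,\Gamma)$. That experiment can be generated from $\xi\sim\mathcal N(\sqrt J\vartheta,I_d)$ by adding independent $\mathcal N(0,\Gamma-\Gamma^2/J)$ noise to $\Gamma\xi/\sqrt J$. We may therefore assume that $\varphi$ is a function of $\xi$.

Let $\mathcal M_\nu(\xi)=\mathbb E_\vartheta[\nu(\vartheta)\exp(\sqrt J\vartheta'\xi-Jt^2/2)]$. The function $\mathcal M_1$ depends only on $|\xi|$ and has a positive derivative for $|\xi|>0$. Let $k$ be its value at $|\xi|^2=c_\alpha$, and let $\varphi_0=1\{\mathcal M_1>k\}$. The test $\varphi_0$ has power $\Pi(Jt^2)$ at every point of the sphere.

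Put $\eta=\|\nu-1\|_\infty$, so that $|\mathcal M_\nu-\mathcal M_1|\le\eta\mathcal M_1$. Taking expectations under the null,
$$\mathbb E\mathcal M_\nu\varphi-\Pi(Jt^2)\le\mathbb E(\mathcal M_\nu-k)(\varphi-\varphi_0)\le\eta\,\mathbb E\big[\mathcal M_11\{|\mathcal M_1-k|\le\eta\mathcal M_1\}\big].$$
The second inequality holds because the integrand is positive only when $k$ lies between $\mathcal M_1$ and $\mathcal M_\nu$. For small $\eta$, the last event is a shell of width $O(\eta)$ on which $\mathcal M_1\le2k$, so the right side is $O(\eta^2)$. For other $\eta$, the claim holds because power is at most one. ∎

### Proof of Theorem 4

Since $s>1$, we have $n^{-1/2}\log n=o(h_n)$.

*Lower bound.* Use $G_M$ with bandwidth $Mh_n$, and write $F(u)=\mathbb E[zf(u\mid Z)]$. Then
$$b=\sqrt n\,h_n\int w_M(v)F(h_nv)\,dv.$$
For each unit vector $x$, the function $v\mapsto x'F(h_nv)/(Lh_n^s)$ has seminorm at most one. Lemma 8 gives
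$$|b|\le\sqrt nLh_n^{s+1}B_M=\omega\tau h_nB_M.$$
As $|\theta|\ge\tau$, the bracket in Theorem 2 is at least
$$\omega h_n\big[(k_s(M)+2B_M)|\theta|^2-2\tau|\theta|B_M\big]-O(h_n^2)\ \ge\ \omega h_nk_s(M)|\theta|^2-O(h_n^2).$$
For large $n$, the function $\lambda\mapsto\Pi(\lambda)+\lambda\Pi'(\lambda)\omega k_s(M)h_n$ is increasing on the bounded range of $|\theta|^2$. This proves the second assertion. Letting $M\to\infty$ after $n\to\infty$ proves the lower bound.

*Upper bound.* Fix $\eta\in(0,1)$ and put $\omega_1=(1+\eta)\omega$. Choose a smooth positive density $f_*$ with $q$-quantile zero that equals $\sigma^2\omega_1$ on $[-2u_0,2u_0]$. This is possible because $4\omega u_0\le1$. Let $Q$ be the null law with $X=Z$ and $U\sim f_*$ independent of $Z$. It belongs to $\mathcal P_s$.

Take
$$h=(1+\eta)\Big(\frac{\omega_1\tau}{L\sqrt n}\Big)^{1/s},\qquad M=u_0/h,\qquad v(u)=w_M(u/h)1\{|u|\le u_0\}.$$
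Then $\mathbb E_Qv(U)=0$. Define $x=\mathbb E_Q[v(U)(S-q)]/\sigma^2$ and $y=\mathbb E_Qv(U)^2/\sigma^2$, so that $x^2\le y\le\omega_1hk_s$. The score
$$\zeta=\frac{z\,[S-q+v(U)]}{1+x}$$
has mean zero and is uniformly bounded by Lemma 8. Its covariance is $JI_d$, where
$$1\le J=\frac{1+2x+y}{(1+x)^2}\le1+\omega_1k_sh+o(h).$$

Let $|\vartheta|=\tau_n=\tau+n^{-1/2}\log n$, and define $Q_\vartheta$ as in Lemma 9. Then
$$Q_\vartheta(U<0\mid Z)=q+\sigma^2z'\vartheta/\sqrt n,$$
so $\theta=\vartheta$. On $[-u_0,u_0]$, the conditional density is
$$\sigma^2\omega_1\Big[1+\frac{z'\vartheta}{\sqrt n}\cdot\frac{e_M(u/h)-q}{1+x}\Big].$$
Its Lipschitz constant is $O(n^{-1/2}h^{-1})=o(1)$, and $\Omega=\omega_1I_d+O(n^{-1/2})$. Moreover,
$$[F]_s\le\frac{\omega_1\tau_n}{\sqrt n\,h^s(1+x)}\to\frac{L}{(1+\eta)^s}<L.$$

It remains to make the conditional quantile exactly linear. With $t=-z'\vartheta/(\omega_1\sqrt n)$, the displayed formulas give
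$$r_\vartheta(Z):=Q_\vartheta(U<t\mid Z)-q=O(1/n).$$
Fix a function $f_2$ with $|f_2|\le Cf_*$ that vanishes on $[-u_0,u_0]$ and has integrals $1$ and $-1$ over the negative and positive half-lines. Subtract $r_\vartheta(Z)f_2(u)$ from the conditional density.

The new law has conditional $q$-quantile $t$, which is linear in $X=Z$. Its density near zero is unchanged, and $\theta$ changes by $O(n^{-1/2})$. It therefore lies in $\mathcal A_n$ for large $n$. Its squared Hellinger distance from $Q_\vartheta$ is $O(n^{-2})$, so the two sample laws differ by $O(n^{-1/2})$ in total variation.

Lemma 9 with $\nu=1$ now bounds the worst-case power of every $\varphi\in\Phi_n$ by
$$\Pi(J\tau_n^2)+o(h)\le\Pi(\tau^2)+\tau^2\Pi'(\tau^2)\,\omega_1k_sh+o(h).$$
Letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Theorem 5

*Lower bound.* For $G_1$, Lemma 8 gives $\gamma_{G_1}>0$ and $|b_0|\le\sqrt n\,h^{s+1}LB_1\mathbb E|z|$. If $h$ is a small enough multiple of $n^{-1/(2s+1)}$, then $|b_0|^2\le h\gamma_{G_1}\omega d/2$. Corollary 3 gives the result.

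For the upper bound, we construct null laws that can absorb most of a shift. We then average over a diffuse prior, as in van Trees-type arguments. Let $h=C_3n^{-1/(2s+1)}$ with $C_3$ large, and let $A=h^{-1/2}$. Since $s>1$,
$$An^{-1/2}=(nh)^{-1/2}=o(h).\tag{A.5}$$

*A family of null laws.* Choose $f_*$ as in the preceding proof, with $\omega_1=\omega$ and exponential tails, so that $|f_*^{(k)}|\le Cf_*$ for $k\le3$. Choose a smooth function $e$ with
$$e=1\text{ on }(-\infty,-1],\quad e=0\text{ on }[1,\infty),\quad e(0)=q,\quad\int_{-1}^0e=1,\quad\int_0^1e=0.$$
Put $\psi(u)=e(u/h)-q$ and $f_1=\psi f_*-f_*'/\omega$. Both $\psi f_*$ and $f_*'/\omega$ integrate to $\sigma^2$ over the negative half-line and to $-\sigma^2$ over the positive half-line. Hence $f_1$ integrates to zero over each. Also $f_1(0)=0$, and
$$|f_1^{(k)}(u)|\le Cf_*(u)\big(1+h^{-k}1\{|u|\le h\}\big),\qquad k=0,1,2.\tag{A.6}$$

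For $|a|\le2A$, let $P_a$ have $X=Z$ and conditional error density
$$p_a(u\mid Z)=f_*(u)+n^{-1/2}z'a\,f_1(u).$$
On $[-2u_0,2u_0]$, its Lipschitz constant is $o(1)$. Its Hölder seminorm there is at most $CAn^{-1/2}h^{-s}=CC_3^{-s-1/2}$, which is at most $L$ for large $C_3$. Thus $P_a\in\mathcal P_s$, with $\Omega_0=\omega I_d$ and $\Sigma=\omega V^{1/2}$.

Let $P_{a,\vartheta}$ be the corresponding alternative with $\tilde\delta=\vartheta$, where $|\vartheta|=\tau$. Under it, $U$ has density $p_a(u+t\mid Z)$ with $t=z'\vartheta/(\omega\sqrt n)$.

*Comparison of $P_{a+\vartheta,\vartheta}$ with $P_a$.* Let $|a|\le A+\tau$. Taylor's theorem, (A.5), and (A.6) give
$$p_{a+\vartheta}(u+t\mid Z)=p_a(u\mid Z)\big(1+n^{-1/2}\vartheta'\zeta_a\big)+\mathrm{rem},$$
where
$$\zeta_a=z\,\frac{p_a'/\omega+f_1}{p_a}=z\,\frac{\psi f_*+n^{-1/2}z'a\,f_1'/\omega}{p_a},\qquad|\mathrm{rem}|\le\frac Cnf_*(u)\big(1+h^{-1}1\{|u|\le2h\}\big).$$
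The score $\zeta_a$ is uniformly bounded and has mean zero under $P_a$. We also have
$$\int\psi^2f_*=\sigma^2+O(h),\qquad\int|f_1'|\le C,\qquad p_a/f_*=1+o(h).$$
Together with (A.5), these show that the covariance of $\zeta_a$ is $I_d+O(h)$.

The remainder contributes squared Hellinger distance $O(n^{-2}h^{-1})$ per observation. Dropping it changes the sample law by $O((nh)^{-1/2})=o(h)$ in total variation. Lemma 9 with $J=1+Ch$ therefore gives, for every $\varphi\in\Phi_n$ and every weight $\nu$ as in that lemma,
$$\mathbb E_\vartheta\big[\nu(\vartheta)\,\mathbb E_{P_{a+\vartheta,\vartheta}}\varphi\big]\le\Pi(\tau^2)+Ch+C\min\big(1,\|\nu-1\|_\infty^2\big).\tag{A.7}$$

*Averaging over $a$.* Take a probability density $\pi$ supported on $|a|\le A$ whose square root is Lipschitz on $\mathbb R^d$ with constant $CA^{-1-d/2}$. One example is $\pi(a)\propto(1-|a|/A)_+^2$. Put
$$\bar\pi(a)=\mathbb E_\vartheta\pi(a+\vartheta),\qquad\nu_a(\vartheta)=\pi(a+\vartheta)/\bar\pi(a)\quad\text{where }\bar\pi(a)>0.$$
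Then $\bar\pi$ is a density supported on $|a|\le A+\tau$. A change of variables gives
$$\inf_{P\in\mathcal P_s}\bar\Pi_n(\varphi,P)\le\int\pi(a)\,\mathbb E_\vartheta\mathbb E_{P_{a,\vartheta}}\varphi\,da=\int\bar\pi(a)\,\mathbb E_\vartheta\big[\nu_a(\vartheta)\,\mathbb E_{P_{a+\vartheta,\vartheta}}\varphi\big]\,da.$$

The number $\sqrt{\bar\pi(a)}$ lies between the extremes of $\sqrt{\pi(a+\vartheta)}$ on the sphere. Since $\min(1,|\nu-1|^2)\le9(\sqrt\nu-1)^2$ for $\nu\ge0$, the Lipschitz bound gives
$$\bar\pi(a)\min\big(1,\|\nu_a-1\|_\infty^2\big)\le CA^{-2-d}.$$
The integral of this quantity over $|a|\le A+\tau$ is $O(A^{-2})=O(h)$. Integrating (A.7) against $\bar\pi$ yields
$$\inf_{P\in\mathcal P_s}\bar\Pi_n(\varphi,P)\le\Pi(\tau^2)+Ch,$$
uniformly over $\varphi\in\Phi_n$. ∎
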